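# One Event, One Trie: A Short Proof for Meet-in-the-Middle Group Testing

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the decoding problem in noisy *group testing*. After $m$ pooled tests on $n$ patients, how quickly and how accurately can each patient's probability of infection be computed? Abraham, Bécigneul, Coleman, Schölkopf, Shrivastava and Smola answered this with a meet-in-the-middle theorem that bounds error, preprocessing time, space and query time. We give a short, self-contained proof of all four bounds. Their estimate is the exact posterior conditioned on one additional event, so its error follows from the law of total probability. One pruned traversal of a trie computes it, so the query time follows from counting prefixes. The argument also halves the error bound, from $4\varepsilon/P[t]$ to $2\varepsilon/P[t]$, and the constant $2$ is optimal for this estimate.

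## 1 Introduction

Pooling samples allows a laboratory to screen many people with few tests. The results then have to be interpreted: a positive pool does not say who is infected, and any test may be wrong.

**Posterior decoding** assigns to each patient a probability of infection given all the results. Direct evaluation sums over $2^n$ infection patterns. Belief propagation is a common approximation [2], and a trellis gives exact answers for designs of small or moderate size [7].

**The Meet-in-the-Middle Theorem.** Abraham et al. [1] shorten the sum from both ends. They drop patterns with many infections, and they drop patterns that explain the results poorly. Their Theorem 5, the result singled out in their conclusion, bounds the error and the cost of this meet-in-the-middle (MITM) decoder. It is the theorem we reprove.

The only earlier proof we know is theirs. It controls the two truncations in two different norms, propagates both errors through a sum of products, and treats the resulting quotient by interval arithmetic and series expansions. To obtain the query time, it computes the sizes of two search spaces and chooses between two procedures. One scans a stored table. The other generates likely error patterns using a monotonicity property of the likelihood.

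**A Shorter Route.** Two observations replace these steps.

1. The two truncations together amount to conditioning on a single event. The error is at most the posterior probability that this event fails, so no quotient has to be perturbed.
2. A pruned traversal of the stored table can stay inside both search spaces at once. Its cost is governed by the smaller one, so nothing has to be counted, compared or generated separately.

**Origins of the Ideas.** The estimate and the table of prior weights come from [1]. Bounding a posterior by the mass of unexplored hypotheses is classical; see Horvitz, Suermondt and Cooper [6], Henrion [5] and Poole [8]. Our pruning rule is the lookahead rule for scoring matrices of Wu, Nevill-Manning and Brutlag [10], which Dorohonceanu and Nevill-Manning [4] applied to suffix trees. Counting the prefixes compatible with several constraints is familiar from database joins [3, 9]. Our contribution is to show that these elementary ideas give the whole MITM theorem, with the sharp constant. The proofs invoke no result from these papers or from [1].

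## 2 Preliminaries

We keep the model of [1]. Appendix A lists the symbols and Appendix B contains the proofs.

**Patients and Pools.** The *secret* $S\in\{0,1\}^n$ records who is infected. Its coordinates are independent and equal $1$ with probability $p$. Thus $p_S(s)=p^{|s|}(1-p)^{n-|s|}$, where $|s|=\sum_i s_i$. The pools are $d_1,\dots,d_m\in\{0,1\}^n$. The *encoding* of $s$ is the vector of true pool states, $\mathrm{enc}(s)_j=\mathbf 1_{\langle d_j,s\rangle>0}$.

**Imperfect Tests.** Given $S$, the results $T_1,\dots,T_m$ are independent. A pool in state $1$ reads $1$ with probability $\mathrm{tpr}$, and a pool in state $0$ reads $0$ with probability $\mathrm{tnr}$. Inside $P[\cdot]$, we abbreviate the events $T=t$ and $S_i=1$ to $t$ and $s_i$.

Fix a result $t$ with $P[t]>0$, and let $\ell_j(x)$ be the probability that a pool in state $x$ reads $t_j$. Then
$$
P[t\mid S=s]=a(\mathrm{enc}(s)),\qquad\text{where}\qquad a(c):=\prod_{j=1}^m \ell_j(c_j).
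$$

**Search Spaces.** Fix $0<\varepsilon\le1$. Let $k$ be the smallest nonnegative integer with
$$
f(k):=P[\,|S|\ge k\,]=\sum_{j=k}^n\binom nj p^j(1-p)^{n-j}<\varepsilon ,
$$
so that $1\le k\le n+1$. Define
$$
\mathcal A:=\{s:|s|<k\},\qquad \mathcal B:=\{c\in\{0,1\}^m:a(c)>\varepsilon\},\qquad \mathcal C:=\mathrm{enc}(\mathcal A).
$$

Their sizes $A,B,C$ are the quantities $A(\varepsilon),B(\varepsilon),C(\varepsilon)$ of [1]. For $A$ and $C$ this is immediate. For $B$, note that $\binom{|t|}{FP}\binom{m-|t|}{FN}$ words $c$ explain $t$ with $FP$ false positives and $FN$ false negatives. Each of them has
$$
a(c)=(1-\mathrm{tnr})^{FP}\,\mathrm{tpr}^{|t|-FP}\,(1-\mathrm{tpr})^{FN}\,\mathrm{tnr}^{m-|t|-FN},
$$
which is the quantity $prob[FP][FN]$ of [1]. Clearly $1\le C\le A$. (The statement in [1] prints $C<A$, but individual testing gives equality.)

**Conventions.** Arithmetic operations have unit cost, and the pools are read-only input. Every query reads $t$ and writes $n$ numbers, so in time bounds $\min(B,C)$ is read as $1$ when $B=0$. We set $0/0:=0$, including for probabilities conditioned on a null event. The omitted range $\varepsilon>1$ is trivial, since the constant answer $0$ then meets the error bound.

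## 3 Decoding with a Single Trie

**Storing the Encodings.** We keep $\mathcal C$ in a binary trie. Its nodes are the prefixes of words in $\mathcal C$, and its leaves are the words themselves. The leaf $c$ holds the vector
$$
W(c):=\sum_{s\in\mathcal A:\ \mathrm{enc}(s)=c}p_S(s)\,(1,s_1,\dots,s_n).
$$

**Looking Ahead.** Put $M_j:=\max(\ell_j(0),\ell_j(1))$. For a binary word $u$ of length $j\le m$, define
$$
U(u):=\ell_1(u_1)\cdots\ell_j(u_j)\,M_{j+1}\cdots M_m .
$$
The remaining bits can be chosen independently of each other, so
$$
U(u)=\max\{a(c):c\in\{0,1\}^m\text{ extends }u\}. \tag{1}
$$

> **Algorithm 1 (Trie Decoder)**
>
> **Preprocessing** (before $t$ is known)
>
> 1. For each $s\in\mathcal A$, insert $\mathrm{enc}(s)$ into the trie and add $p_S(s)(1,s_1,\dots,s_n)$ to the vector at its leaf. New leaves start at zero.
>
> **Query**
>
> 2. Traverse the trie depth first, entering only nodes $u$ with $U(u)>\varepsilon$.
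> 3. Let $(V_0,V_1,\dots,V_n)$ be the sum of $U(c)W(c)$ over the leaves $c$ entered.
> 4. Set $\tilde P[t]:=V_0$ and $\tilde P[s_i\wedge t]:=V_i$. Output $V_i/V_0$ for each patient $i$.

The following is Theorem 5 of [1], with $2$ in place of $4$. It is proved in Appendix B.1.

**Theorem 1.** *For all pools and all $p,\mathrm{tpr},\mathrm{tnr}\in[0,1]$, Algorithm 1 uses $\mathcal O((n+m)A)$ preprocessing time, $\mathcal O((n+m)C)$ space and $\mathcal O((n+m)\min(B,C))$ query time. Moreover $\tilde P[t]\le P[t]$, and for every patient $i$,*
$$
\left|P[s_i\mid t]-\frac{\tilde P[s_i\wedge t]}{\tilde P[t]}\right|<\frac{2\varepsilon}{P[t]} .
$$
*In particular, the error is less than $2\varepsilon/\tilde P[t]$ whenever $\tilde P[t]>0$.*

A finer analysis cannot improve the constant. This complement is proved in Appendix B.2 and is not needed for Theorem 1.

**Theorem 2.** *For every $\gamma<2$, there is an instance on which Algorithm 1 errs by more than $\gamma\varepsilon/P[t]$ for some patient.*

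**Remarks.** *(i)* The ratio $V_i/V_0$ is the doubly truncated estimate analysed in [1]. Only its computation and its analysis have changed.

*(ii)* The enumeration in [1] starts at $c=t$ and relies on additional test errors never raising the likelihood, which amounts to $\mathrm{tpr}+\mathrm{tnr}\ge1$. Eq. (1) needs no such condition. It also holds when each pool has its own error rates.

## 4 Conclusion & Future Work

The MITM theorem follows from conditioning on one event and counting prefixes in one trie. Independence of the test errors is needed only to evaluate $U$ quickly. It would be useful to identify realistic models of correlated errors, such as contamination between neighbouring pools, in which the maximum in Eq. (1) remains cheap.

## 5 Broader Impact

A short proof makes a diagnostic decoder easier to audit. The guarantee compares the output with the posterior of the assumed model, and does not cover misspecified prevalence or error rates. It is informative only when $P[t]>2\varepsilon$, so an implementation should report $2\varepsilon/\tilde P[t]$ with its answers and flag the case $\tilde P[t]=0$.

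## A List of All Notations

- $n$, $m$, $p$: number of patients, number of tests, prevalence.
- $S$, $p_S$, $t$: the secret, its prior, the observed results.
- $\mathrm{enc}(s)$: the true pool states under $s$.
- $a(c)=\prod_j\ell_j(c_j)$: the likelihood of $t$ under pool states $c$.
- $f(k)$: the prior probability of at least $k$ infections.
- $\mathcal A,\mathcal B,\mathcal C$: the sparse secrets, the likely pool states and the encodings of sparse secrets, of sizes $A,B,C$.
- $W(c)$: the vector stored at leaf $c$.
- $U(u)$, $M_j$: the largest likelihood of an extension of $u$, and the larger value of $\ell_j$.

## B Proofs

### B.1 Theorem 1

**Query Time.** By Eq. (1), $U(u)>\varepsilon$ holds exactly when $u$ is a prefix of a word in $\mathcal B$. The traversal therefore enters exactly those $u$ that are both a prefix of a word in $\mathcal B$ and a prefix of a word in $\mathcal C$. So it enters at most $\min(B,C)$ nodes on each of the $m+1$ levels, and the leaves it enters are $\mathcal B\cap\mathcal C$.

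Computing the $M_j$ and $U$ at the root costs $\mathcal O(m)$. An entered node of depth $j<m$ costs $\mathcal O(1)$, because its children satisfy $U(ux)=U(u)\,\ell_{j+1}(x)/M_{j+1}$, where $M_{j+1}>0$ since $U(u)>0$. An entered leaf costs $\mathcal O(n)$. The total is $\mathcal O((n+m)\min(B,C))$.

**Error Bound.** Let $G$ be the event that $S\in\mathcal A$ and $\mathrm{enc}(S)\in\mathcal B$, and let $\bar G$ be its complement. The algorithm sums $a(c)W(c)$ over $\mathcal B\cap\mathcal C$, which gives
$$
V_0=P[t,G]\le P[t],\qquad V_i=P[s_i,t,G].
$$
Its output is therefore $P[s_i\mid t,G]$. A secret whose encoding lies outside $\mathcal B$ produces $t$ with probability at most $\varepsilon$, so
$$
P[t,\bar G]\le P[S\notin\mathcal A]+P[t,\ \mathrm{enc}(S)\notin\mathcal B]\le f(k)+\varepsilon<2\varepsilon .
$$
By the law of total probability,
$$
P[s_i\mid t]-P[s_i\mid t,G]=\frac{P[t,\bar G]}{P[t]}\,\Big(P[s_i\mid t,\bar G]-P[s_i\mid t,G]\Big). \tag{2}
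$$
With our convention, this also holds when $P[t,G]$ or $P[t,\bar G]$ vanishes. The last factor lies in $[-1,1]$, so the error is less than $2\varepsilon/P[t]$.

**Preprocessing and Space.** Summing the binomial tail finds $k$ in $\mathcal O(n)$ operations. List $\mathcal A$ depth first, adding infected patients in increasing order. Maintain the $m$ counts $\langle d_j,s\rangle$ in place, at cost $\mathcal O(m)$ whenever a patient is added or removed. Computing $\mathrm{enc}(s)$ and $p_S(s)$ and updating the trie then costs $\mathcal O(n+m)$ per secret, or $\mathcal O((n+m)A)$ in all.

The trie has at most $(m+1)C$ nodes and holds $C$ vectors of length $n+1$. Both depth-first traversals use $\mathcal O(n+m)$ further cells. The space is thus $\mathcal O((n+m)C)$. $\square$

### B.2 Theorem 2

Fix $n\ge3$ and $m=n-1$, and let pool $j$ contain everyone except patient $j$. Take
$$
t=(1,\dots,1),\qquad \varepsilon=(1+p)f(2),\qquad \mathrm{tpr}=1,\qquad 1-\mathrm{tnr}=q:=\varepsilon^{1/m},
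$$
and let $p\to0^+$. Since $f(1)\sim np$ and $f(2)\sim\binom n2p^2$, eventually $f(2)<\varepsilon<f(1)$, so $k=2$.

The zero secret has likelihood $q^m=\varepsilon$. A single infection at a patient $j\le m$ has likelihood $q>\varepsilon$. Every other secret has likelihood $1$. Hence $G=\{|S|=1\}$, and
$$
P[s_n\mid t,G]=\frac1{1+mq}\to1 .
$$
On the complement,
$$
P[t,\bar G]=(1-p)^n\varepsilon+f(2)\sim2\varepsilon,\qquad
P[s_n,t,\bar G]=p\big(1-(1-p)^{n-1}\big)\sim\frac{2\varepsilon}{n},
$$
so $P[s_n\mid t,\bar G]\to1/n$. By Eq. (2), the error for patient $n$ equals
$$
\Big(2-\frac2n+o(1)\Big)\frac{\varepsilon}{P[t]} .
$$
Choose $n$ with $2-2/n>\gamma$, and then $p$ small enough. $\square$
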